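# The Minimax Rate of In-Sample Off-Policy Evaluation Is $T^{-1/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

*In-sample off-policy evaluation* (ISOPE) asks for the value of a policy using the log on which that policy was trained. Standard guarantees require the learning algorithm to converge or to be stable. This paper determines the minimax error for arbitrary algorithms. Suppose that rewards lie in $[0,1]$ and are zero with probability at least $\delta$, importance weights have second moment at most $C$, and unlabeled covariates are available. For $L$ algorithms, each trained on all $T$ records, the minimax error is
$$
\min\Big\{1,\ \frac{\sqrt{C}\,(\log 2L)^{1/4}}{(\delta T)^{1/8}}\Big\}
$$
up to universal constants. The minimax regret of selecting the best trained policy has the same order. With $K$ uniformly logged actions, order $K^4$ records are therefore necessary and sufficient for a small constant error, whereas order $K$ suffice for a policy fixed in advance. The main step is the lower bound, which holds even when the algorithms and the covariate distribution are known.

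## 1 Introduction

Logs of contextual bandits are used to train policies for advertising, recommendation and treatment assignment. The same logs are used to predict how those policies will perform, a task called *off-policy evaluation* (OPE) (Li et al., 2011; Dudík et al., 2011). For a policy fixed in advance, the minimax error has order $\sqrt{C/T}$, where $C$ is the second moment of the importance weight (Li et al., 2015; Wang et al., 2017).

Kato et al. (2020) stressed that this theory does not cover a common situation. A practitioner trains several algorithms on the whole log and wants to deploy the best output. They called this *best evaluation policy selection* (BEPS) and compared three approaches. An independent evaluation set is valid but requires more data. Cross-validation evaluates policies other than the deployed ones. ISOPE has the right target, but they could justify it only for algorithms that converge to a fixed policy. This leaves the question of how well the deployed policies can be evaluated by any method.

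This paper makes four contributions:

1. the minimax rate of ISOPE at a prescribed sample size, with no logarithmic gap;
2. the corresponding rate for a random sample size;
3. an impossibility result for adaptively collected logs of a prescribed size;
4. the minimax regret of BEPS.

Sections 2 and 3 give the setting and earlier work. Section 4 treats evaluation, and Section 5 treats selection. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data-Generating Process

Let $\mathcal X$ be a covariate space and $\mathcal A$ a finite action set. The log $\mathcal S_T=\{(X_t,A_t,Y_t)\}_{t=1}^T$ consists of i.i.d. records from
$$
P=p(x)\,\pi^{\mathrm b}(a\mid x)\,p(y\mid a,x).
$$
The behavior probability $\pi^{\mathrm b}$ is known. The analyst can also draw fresh covariates from $p(x)$, without rewards.

### 2.2 Value of a Learned Evaluation Probability

Following Kato et al. (2020), we distinguish an algorithm from the probability it outputs. A *learner* $\lambda$ is any measurable, possibly randomized, map from logs to *evaluation probabilities* $\pi(a\mid x)$. There are $L$ learners, and $\pi_l=\lambda^{(l)}(\mathcal S_T)$. The targets are the random quantities $R(\pi_l)$, where
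$$
R(\pi)=\int\sum_a\pi(a\mid x)f^*(a,x)\,p(dx),\qquad f^*(a,x)=\mathbb E[Y\mid A=a,X=x].
$$

**Assumption 1.** For some $C\ge2$, every output $\pi$ of every learner has a weight $w_\pi=\pi/\pi^{\mathrm b}$ with $\mathbb E_P[w_\pi(A,X)^2]\le C$. In particular, $\pi$ vanishes wherever $\pi^{\mathrm b}$ does.

**Assumption 2.** Rewards lie in $[0,1]$, and $\mathbb P(Y=0\mid A,X)\ge\delta$ almost surely, where $\delta\in[0,1/2]$.

Assumption 2 with $\delta>0$ says that no action is certain to be rewarded, as with purchase amounts. No stability or complexity condition is placed on the learners.

An *instance* consists of $\mathcal X$, $\mathcal A$, $p(x)$, $\pi^{\mathrm b}$ and learners satisfying Assumption 1. The minimax error is
$$
\mathfrak E=\sup_{\text{instance}}\ \inf_{\widehat R}\ \sup_{p(y\mid a,x)}\ \mathbb E\max_{l\le L}\big|\widehat R_l-R(\pi_l)\big|,
$$
where the reward law ranges over those satisfying Assumption 2. The estimator may thus depend on the whole instance.

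**Notations.** Let $\langle g,h\rangle=\mathbb E_P[g(A,X)h(A,X)]$ and $\|g\|^2=\langle g,g\rangle$, so that $R(\pi)=\langle w_\pi,f^*\rangle$. The letter $c$ denotes positive universal constants. We write
$$
\Lambda=\log(2L),\qquad r(W)=\min\big\{1,\ (C^2\Lambda/W)^{1/4}\big\},\qquad r(0)=1 .
$$

## 3 Preliminaries of ISOPE

The inverse probability weighting (IPW) estimator averages $w_\pi Y$ over the log. It can be biased when $\pi$ depends on that log. The direct method (DM) reports $\langle w_\pi,f\rangle$ for a reward model $f$. Its error is $\langle w_\pi,f^*-f\rangle$, so $f$ needs to be accurate in only one direction for each policy.

Several methods evaluate a policy trained on all the data by restricting the learner. Cramming requires successive policies to stabilize (Jia et al., 2024), and Gupta et al. (2021) debias structured plug-in policies. Hu and Simchi-Levi (2026) study risk bounds obtained by refitting black-box predictors.

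For unrestricted learners, there are impossibility results. Elder (2016) used parity functions to create a query whose answer remains uncertain given the data. Gastpar et al. (2024a,b) showed that the population loss of some classifiers cannot be estimated from noiseless training data. Theorem 1 recovers this kind of impossibility at $\delta=0$. Talwar (2026) studies evaluation without a fresh test set or access to the training process.

Our estimator combines two known ideas. One is to correct a model along each direction in which it is found to be wrong (van der Laan and Rubin, 2006; Hardt and Rothblum, 2010; Hébert-Johnson et al., 2018). The other is *sample amplification*, the insertion of synthetic records that are hard to detect (Axelrod et al., 2020). Feldman et al. (2026) apply sample amplification to the estimation of data-dependent probabilities.

The main new ingredient is the lower bound. It starts from the parity example above. It also borrows from Talagrand (1996) the idea that a union of very many rare events can have a large boundary.

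## 4 Categorization based on the Sample Size

We consider three cases: (a) a prescribed sample size; (b) a random sample size; (c) a prescribed sample size with an adaptive behavior policy.

### (a) Prescribed sample size

**Theorem 1.** *For all $T\ge1$, $L\ge1$, $C\ge2$ and $\delta\in[0,1/2]$,*
$$
c\,r(\sqrt{\delta T})\ \le\ \mathfrak E\ \le\ 76\,r(\sqrt{\delta T}).
$$

The upper bound is proved in Appendix A and the lower bound in Appendix B.

**The estimator.** A *correction* takes a model $f$ with values in $[0,1]$, probabilities with weights $w_1,\dots,w_L$, and $H$ records. It computes truncated IPW estimates of the DM errors,
$$
\widehat\Delta_l=\operatorname{clip}_{[-1,1]}\Big(\frac1H\sum_{i=1}^H\min\{w_l(A_i,X_i),B\}\,\big(Y_i-f(A_i,X_i)\big)\Big),\qquad B=\sqrt{CH/\Lambda},
$$
with $\widehat\Delta_l=0$ if $H=0$. For an index $\hat l$ maximizing $|\widehat\Delta_l|$, it returns
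$$
f^+=\operatorname{clip}_{[0,1]}\big(f+\widehat\Delta_{\hat l}\,w_{\hat l}/C\big).
$$

Put $W=\sqrt{\delta T}$. If $W<C^2\Lambda$, then $r(W)=1$ and a constant estimator suffices. Otherwise let $I=\lceil\sqrt{W/\Lambda}\,\rceil$ and $\eta=W/(IT)$, draw $j$ uniformly from $\{0,\dots,I-1\}$, and proceed as follows.

1. Set $\mathcal S^{(0)}=\mathcal S_T$. For $k=1,\dots,j$, form $\mathcal S^{(k)}$ by replacing each record of $\mathcal S^{(k-1)}$, independently with probability $\eta$, by a synthetic record $(\tilde X,\tilde A,0)$. Here $\tilde X$ is a fresh covariate and $\tilde A\sim\pi^{\mathrm b}(\cdot\mid\tilde X)$. Let $\mathcal D^{(k)}$ be the removed records.
2. Start from $f=0$. For $k=j,\dots,1$, run the learners on $\mathcal S^{(k)}$, and correct $f$ using their outputs and $\mathcal D^{(k)}$.
3. Let $\widehat R_l$ be the average of $\sum_a\pi_l(a\mid x)f(a,x)$ over $\lceil W\rceil$ fresh covariates.

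The probabilities $\pi_l$ in Step 3 are the original ones, trained on the unaltered log. The procedure uses $O(T^{1/4})$ black-box calls to each learner and $O(\sqrt T)$ unlabeled covariates in expectation.

**The hard instance.** A parity function with one missing equation has two equally likely candidates. A policy built on one of them cannot be evaluated. The difficulty is to sustain this ambiguity as the number of nonzero rewards ranges over a window of width $W$.

If a parity is observed in only one record out of $J$, it stays ambiguous for about $J$ records. So $J$ such parities could cover a window of width $J^2$. However, the time at which each becomes ambiguous fluctuates by about $\sqrt{TJ}$. For $J\approx T^{1/4}$ this is much wider than the window, so the parities cannot be scheduled in advance.

We instead use exponentially many parities and let the reward depend on their sum modulo 2. Almost all are solved, and solved parities do no harm. About $J$ remain unsolved, and the log itself determines which. We choose the dimensions so that the number of equations missing from an unsolved parity has exactly the same law at every sample size. With constant probability, one parity is then ambiguous at any given point of the window.

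**Remark 1 (What is not settled).** For fixed $C$, $L$ and $\delta>0$, the hard instance has order $T^{1/4}$ actions, and its rewards have exponentially many binary digits. Both features are allowed by Assumptions 1 and 2. Appendix B.3 gives weaker lower bounds for two smaller models: $cT^{-1/6}$ when rewards have four binary digits on average, and $cT^{-1/4}$ when weights are at most 3. We do not determine the exponent in those models, or for binary rewards.

### (b) Random sample size

A log collected over a fixed period has a random size. This randomness can replace noise in the rewards.

**Theorem 2.** *Let $\delta=0$, and let $T$ be independent of the records.*

*(i) If the law of $T$ is unimodal and $\max_t\mathbb P(T=t)\le1/W$, then $\mathfrak E\le21\,r(W)$.*

*(ii) If some interval of length $W$ contains $T$ with probability at least $1/2$, then $\mathfrak E\ge c\,r(W)$.*

The proof is in Appendices A and B. The location of the interval plays no role. For fixed $C$ and $L$, the rate is $n^{-1/8}$ when $T$ is Poisson with mean $n$, and $n^{-1/4}$ when $T$ is uniform on $\{n,\dots,2n\}$.

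### (c) Prescribed sample size with an adaptive behavior policy

An adaptive behavior policy can steer the number of nonzero rewards and remove the window.

**Theorem 3.** *For every $T$, there are three actions, a known adaptive behavior policy with all probabilities at least $1/8$, and one learner with the following property. Every estimator has mean absolute error at least $c$ under some reward law satisfying Assumption 2 with $\delta=1/2$.*

The proof is in Appendix C. Thus an extra condition, such as the stability assumed by Jia et al. (2024), is needed for adaptive logs of a prescribed size.

## 5 Best Evaluation Policy Selection

Let $L\ge2$. A *selector* returns an index $\hat l$, and its regret is $\mathbb E[\max_lR(\pi_l)-R(\pi_{\hat l})]$. Define the minimax regret $\mathfrak S$ in the same way as $\mathfrak E$. Selecting the largest estimate shows that
$$
\mathfrak S\le2\mathfrak E. \tag{1}
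$$
In the worst case, selection is no easier than evaluation.

**Theorem 4.** *For $L\ge2$, Theorems 1 and 2 hold for $\mathfrak S$, with the upper bounds doubled.*

The next result concerns uniform logging over $K$ actions. Every weight is then at most $K$, so the bounded-ratio assumption of Kato et al. (2020) holds for all learners.

**Corollary 1.** *Restrict the instances to uniform logging over $K$ actions, with $K\ge4$ even, and let $T$ be prescribed. Along any sequence of parameters, $\mathfrak E\to0$ if and only if*
$$
\frac{\delta T}{K^4\log^2(2L)}\to\infty .
$$
*For $L\ge2$, the same holds for $\mathfrak S$.*

The proofs are in Appendix B. For policies fixed in advance, $T/(K\log2L)\to\infty$ suffices, by Lemma 1(ii).

**Remark 2 (Combining estimators).** Kato et al. (2020) proposed selecting by cross-validation, by a weighted average of estimators, or by a minimax rule over estimators. The lower bound covers all such rules, including randomized ones. Even for two learners, each has worst-case regret at least $cT^{-1/8}$.

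## 6 Conclusion

We determined the minimax cost of training and evaluating arbitrary learners on the same log. It is governed by the fluctuation $W$ in the number of informative records, and it has order $(C^2\log(2L)/W)^{1/4}$. At a prescribed sample size, this gives the exponent $1/8$ and a fourth-power dependence on the number of actions. The exponents for binary rewards and for a constant bound on the weights remain open.

## Appendix A: Proofs of the Upper Bounds

We may assume $W\ge C^2\Lambda$, since otherwise $r(W)=1$. In particular, $W\ge2$.

Let $Q$ be the law of a synthetic record, and let $P_\beta=(1-\beta)P+\beta Q$. For a model $f$ and weights $w_1,\dots,w_L$, put
$$
\Delta_l=\langle w_l,f^*-f\rangle\in[-1,1],\qquad \Delta=\max_l|\Delta_l|.
$$
By Hoeffding's maximal inequality, averaging over $\lceil W\rceil$ fresh covariates adds at most $\sqrt{\Lambda/(2W)}\le r(W)$ to the expected error. It therefore suffices to bound $\mathbb E\Delta$ for the final model and the deployed probabilities.

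### A.1 One Correction

**Lemma 1.** *Let $\xi=\max_l|\widehat\Delta_l-\Delta_l|$.*

*(i) For any records,*
$$
\Delta^2\le4C\big(\|f-f^*\|^2-\|f^+-f^*\|^2\big)+10\xi^2 .
$$

*(ii) If the $H$ records are i.i.d. from $P_\beta$ and independent of $f,w_1,\dots,w_L$, then*
$$
\mathbb E\xi^2\le\frac{36C\Lambda}{H+1}+2\beta^2 .
$$

*Proof.* (i) Write $a=\widehat\Delta_{\hat l}$. Clipping does not increase the distance to $f^*$, and $\|w_{\hat l}\|^2\le C$. Hence
$$
C\big(\|f-f^*\|^2-\|f^+-f^*\|^2\big)\ge2a\Delta_{\hat l}-a^2\ge a^2-2|a|\xi\ge\tfrac12a^2-2\xi^2 .
$$
Combine this with $\Delta^2\le(|a|+\xi)^2\le2a^2+2\xi^2$.

(ii) If $H=0$, then $\xi\le1$. Otherwise let $Z_{li}$ be the summands defining $\widehat\Delta_l$. They satisfy $|Z_{li}|\le B$ and $\mathbb EZ_{li}^2\le C$. Put $V_l=\sum_i(Z_{li}-\mathbb EZ_{li})/(2B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E\cosh V_l\le e^{HC/(4B^2)}=e^{\Lambda/4}.
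$$
The function $x\mapsto\cosh\sqrt x$ is convex, so $\cosh\sqrt{\mathbb E\max_lV_l^2}\le Le^{\Lambda/4}$. This gives $\sqrt{\mathbb E\max_lV_l^2}\le5\Lambda/4$. The largest deviation of the sample means therefore has $L^2$ norm at most $\frac52\sqrt{C\Lambda/H}$.

Truncation contributes a bias of at most $\mathbb E(w_l-B)_+\le C/(4B)=\frac14\sqrt{C\Lambda/H}$. Sampling from $P_\beta$ contributes $\beta\langle w_l,f^*\rangle\le\beta$. Clipping does not increase the error. Thus $(\mathbb E\xi^2)^{1/2}\le3\sqrt{C\Lambda/H}+\beta$. Square this and use $1/H\le2/(H+1)$. ∎

### A.2 Upper Bound of Theorem 1

Let $F_j(\mathcal S)$ be the random model produced by Steps 1 and 2 from a log $\mathcal S$. Let $\Gamma_j(\mathcal S)$ be the conditional expectation of $\Delta^2$, for this model and an independent run of the learners on $\mathcal S$.

**Step 1: Error on contaminated logs.** Run $F_I$ on $\mathcal S^{(0)}\sim P^T$. Then $\mathcal S^{(k)}\sim P_{\beta_k}^T$, where
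$$
\beta_k=1-(1-\eta)^k\le I\eta=\sqrt{\delta/T}=\delta/W\le\tfrac12 .
$$
The model in hand just before correction $k$ is $F_{I-k}(\mathcal S^{(k)})$. So the expected value of $\Delta^2$ at that correction is $\mathbb E_{P_{\beta_k}^T}\Gamma_{I-k}$.

Condition on the positions replaced at step $k$. The records in $\mathcal D^{(k)}$ are then i.i.d. from $P_{\beta_{k-1}}$. They are independent of $\mathcal S^{(k)}$, and hence of the current model and the learners' outputs. Their number $H$ is binomial, with $\mathbb E[1/(H+1)]\le1/(T\eta)=I/W$.

Sum Lemma 1 over the $I$ corrections. The norms telescope, and $\|f^*\|\le1$. Using $\sqrt{W/\Lambda}\le I\le2\sqrt{W/\Lambda}$, we obtain
$$
\frac1I\sum_{k=1}^I\mathbb E_{P_{\beta_k}^T}\Gamma_{I-k}\le\frac{4C}I+\frac{360\,C\Lambda I}W+\frac{20\delta^2}{W^2}\le744\,r(W)^2. \tag{2}
$$

**Step 2: Change of measure.** Assumption 2 gives $\chi^2(Q\,\|\,P)\le1/\delta$. For $\beta=\beta_k$ we have $P_\beta\ge P/2$, so
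$$
\chi^2(P\,\|\,P_\beta)\le2\beta^2\chi^2(Q\,\|\,P)\le2/T .
$$
The density $dP^T/dP_\beta^T$ therefore has second moment at most $(1+2/T)^T\le e^2$ under $P_\beta^T$. By Jensen's inequality, Cauchy–Schwarz and (2), the actual estimator satisfies
$$
\mathbb E\Delta\le\frac1I\sum_{k=1}^I\mathbb E_{P^T}\sqrt{\Gamma_{I-k}}\le\frac eI\sum_{k=1}^I\Big(\mathbb E_{P_{\beta_k}^T}\Gamma_{I-k}\Big)^{1/2}\le75\,r(W).\qquad∎
$$

### A.3 Proof of Theorem 2(i)

Let $h=\lceil\sqrt{\Lambda W}\,\rceil$, and set $f_t=0$ for $t<h$. Obtain $f_{t+h}$ by correcting $f_t$, using the learners' outputs on $\mathcal S_t$ and records $t+1,\dots,t+h$. The final model is $f_T$.

Put $\phi_t=\mathbb E\|f_t-f^*\|^2\in[0,1]$ and $q_t=\mathbb P(T=t)$, with $q_t=0$ for $t<0$. By unimodality,
$$
\sum_tq_t(\phi_t-\phi_{t+h})=\sum_t\phi_t(q_t-q_{t-h})\le h\sum_t(q_t-q_{t-1})_+\le h/W .
$$
Lemma 1 with $\beta=0$ now gives $\mathbb E\Delta^2\le4Ch/W+360\,C\Lambda/h\le368\,r(W)^2$. ∎

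## Appendix B: Proofs of the Lower Bounds

### B.1 Ambiguity Throughout a Window

In the following lemma, $T$ is either fixed or independent of the records. Given $T$, the variable $N$ has the law $\mathrm{Binomial}(T,1-\delta)$.

**Lemma 2.** *Let $J\ge2$, $\ell\ge1$, $L\ge2^\ell$ and $n_0\ge0$ be integers, and let $\alpha\in(0,1]$. There are a finite covariate space with a known distribution, uniform logging over $2J$ actions, and $L$ deterministic learners such that:*

*(i) every output satisfies $\|w_\pi\|^2\le1+2J\alpha^2$ and $w_\pi\le1+2J\alpha$;*

*(ii) every selector has, under some reward law satisfying Assumption 2, regret at least*
$$
\frac{\alpha}{5000}\,\mathbb P\big(n_0\le N\le n_0+J^2\ell\big).
$$

*Proof.* Steps 1–3 apply to any positive integers $M,D_1,\dots,D_M$. We choose these in Steps 4 and 5.

**Step 1: The environment.** Component $m\le M$ has a secret $s_m\in\mathbb F_2^{D_m}$. Under the prior, the secrets are independent and uniform.

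A covariate is $x=(g_m,v_m)_{m\le M}$, where all $g_m\in\{1,\dots,J\}$ and $v_m\in\mathbb F_2^{D_m}$ are independent and uniform. An action is a pair $(j,b)\in\{1,\dots,J\}\times\mathbb F_2$. It *covers* component $m$ if $g_m=j$.

Let $o_1,\dots,o_k$ be the bits $s_m\cdot v_m$ of the covered components, in order. Let $G=1$ if $b=o_1+\dots+o_k$ in $\mathbb F_2$, and $G=0$ otherwise. Let $\kappa\in(0,1)$ have binary expansion $0.o_1\cdots o_k1$. The reward is $0$ with probability $\delta$. Otherwise it is
$$
Y=\tfrac14+\tfrac12G+\tfrac14\sigma\kappa\in(0,1),
$$
where $\sigma$ is an independent uniform sign. The mean reward is thus $(1-\delta)(\frac14+\frac12G)$. We identify $N$ with the number of nonzero rewards.

A nonzero reward reveals exactly the bits $o_1,\dots,o_k$ and the sign. Given the log, the secrets are therefore independent, and $s_m$ is uniform on the solutions of its observed linear equations. Let $d_m$ be the dimension of this affine space. Call $m$ *unsolved* if $d_m\ge1$, and *ambiguous* if $1\le d_m\le\ell$. Let $U$ be the number of unsolved components, and let $\mathcal B$ be the event that some component is ambiguous.

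**Step 2: The learners.** Outside $\mathcal B$, and on logs consistent with no secret, all learners output $\pi^{\mathrm b}$.

On $\mathcal B$, let $m_*$ be the first ambiguous component. For $m\ne m_*$, every learner takes $\hat s_m$ to be the lexicographically first solution. For $m_*$, the learners take solutions in a fixed cyclic order, so that all $2^{d_{m_*}}\le L$ solutions occur. Given $\hat s$, let $\pi_{\hat s}$ play
$$
j=g_{m_*},\qquad b=\sum_{m:\,g_m=j}\hat s_m\cdot v_m .
$$
The learner outputs $\pi=(1-\alpha)\pi^{\mathrm b}+\alpha\pi_{\hat s}$. Then $\|w_\pi\|^2=1+\alpha^2(2J-1)$ and $w_\pi\le1+2J\alpha$, which proves (i).

**Step 3: The regret.** Under $\pi_{\hat s}$,
$$
2G-1=\prod_{m:\,g_m=g_{m_*}}(-1)^{(\hat s_m-s_m)\cdot v_m}.
$$
Its average over the $v_m$ is $1$ if every covered component has $\hat s_m=s_m$, and $0$ otherwise. Component $m_*$ is always covered. The others are covered independently with probability $1/J$.

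Put $z=1-1/J$, and let $U'\le U$ count the $m\ne m_*$ with $\hat s_m\ne s_m$. This count is the same for all learners, and
$$
R(\pi)=(1-\delta)\Big(\frac12+\frac\alpha4\,z^{U'}\,\mathbb 1[\hat s_{m_*}=s_{m_*}]\Big).
$$
On $\mathcal B$, some learner has the correct $\hat s_{m_*}$. The selected learner has it with posterior probability $2^{-d_{m_*}}\le1/2$. Since $U$ is determined by the log and $\delta\le1/2$, every selector has Bayes regret at least
$$
\frac{\alpha}{16}\,\mathbb E\big[z^U\mathbb 1_{\mathcal B}\big]. \tag{3}
$$

**Step 4: A law preserved by sampling.** Put
$$
\theta=\frac1{2J^2\ell},\qquad \rho_i=\frac{1-2^{-i}}J\quad(i\ge1).
$$
Note that $J\theta\le\theta/\rho_i\le2J\theta\le1/2$. Draw $D_1,\dots,D_M$ independently from the law on the positive integers defined by
$$
\mathbb P(D=i\mid D\ge i)=\theta/\rho_i. \tag{4}
$$
The learners and the selector know these dimensions. We bound the average of (3) over them and fix them at the end.

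Condition on $T$, the actions and the positions of the nonzero rewards. The $d_m$ are then independent and identically distributed. Each starts at $D_m$. At each nonzero reward, it moves from $i\ge1$ to $i-1$ with probability $\rho_i$, and otherwise stays unchanged. Indeed, the component is covered with probability $1/J$, and the new vector lies outside the span of the earlier ones with probability $1-2^{-i}$.

We claim that, after $N$ nonzero rewards,
$$
\mathbb P(d_m\ge i)=(1-\theta)^N\,\mathbb P(D\ge i)\qquad\text{for all }i\ge1. \tag{5}
$$
This holds for $N=0$. One more nonzero reward reduces $\mathbb P(d_m\ge i)$ by $\rho_i\mathbb P(d_m=i)$. By the induction hypothesis and (4), this reduction equals $\theta\,\mathbb P(d_m\ge i)$, which proves (5).

**Step 5: The number of components.** Take $M=\lceil J(1-\theta)^{-n_0}\rceil$, and condition on a value $N\in[n_0,n_0+J^2\ell]$. By (5), a component is unsolved with probability $u=(1-\theta)^N$. Bernoulli's inequality gives $(1-\theta)^{N-n_0}\ge1/2$, so
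$$
J/2\le Mu\le J+1\le2J .
$$
Again by (5), a component is ambiguous with probability
$$
\nu=u\,\mathbb P(D\le\ell)\ge u\big(1-(1-J\theta)^\ell\big)\ge u\big(1-e^{-1/(2J)}\big)\ge\frac u{4J}.
$$
Since $z\ge1/2$, we have $M\nu z\ge1/16$. Independence of the components gives
$$
\begin{aligned}
\mathbb E\big[z^U\mathbb 1_{\mathcal B}\mid N\big]&=(1-u/J)^M-(1-u/J-\nu z)^M\\
&\ge(1-u/J)^M\big(1-(1-\nu z)^M\big)\\
&\ge4^{-Mu/J}\big(1-e^{-1/16}\big)\ \ge\ \frac1{16\cdot17}.
\end{aligned}
$$
The last line uses $1-x\ge4^{-x}$ on $[0,1/2]$.

The average of (3) over the dimensions is therefore at least the bound in (ii). Fix dimensions for which (3) is at least this average. The covariate space is then finite. For each selector, some choice of secrets has regret at least the Bayes regret. ∎

### B.2 Lower Bounds of Theorems 1, 2 and 4, and Proof of Corollary 1

Let $L\ge2$ and $\ell=\lfloor\log_2L\rfloor\ge\Lambda/3$. Suppose that $N$ lies in an interval of length $W$ with probability at least $1/2$. Apply Lemma 2, taking $n_0$ to be the least nonnegative integer in that interval and
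$$
J=\max\big\{2,\lceil\sqrt{W/\ell}\,\rceil\big\},\qquad \alpha^2=\min\{1,\ C/(4J)\}.
$$
Assumption 1 holds because $1+2J\alpha^2\le1+C/2\le C$. Moreover,
$$
\alpha^2\ge\min\Big\{\frac14,\ \frac C8\sqrt{\ell/W}\Big\}\ge c\,r(W)^2 .
$$
Thus $\mathfrak S\ge c\,r(W)$, and (1) gives the same bound for $\mathfrak E$.

In Theorem 2(ii), we have $N=T$. In Theorem 1, Chebyshev's inequality allows $W=4\sqrt{\delta T}$. To pass to $L=1$, note that evaluating two learners separately gives $\mathfrak E|_{L=2}\le2\,\mathfrak E|_{L=1}$. This proves the lower bounds. The upper bounds of Theorem 4 follow from (1).

For Corollary 1, sufficiency is Theorem 1 with $C=K$, together with (1). For necessity, it again suffices to treat $L\ge2$. Suppose that $\delta T\le aK^4\Lambda^2$ along a subsequence, for a fixed $a$. Take $J=K/2$ and $\alpha=1$. The interval from Chebyshev's inequality is covered by $O(1+\sqrt a)$ intervals of length $J^2\ell$. Applying Lemma 2 to the most probable one gives regret at least $c/(1+\sqrt a)$. ∎

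### B.3 The Bounds in Remark 1

Take $\delta=1/2$, $L=2$, $\ell=1$ and $T$ large.

For bounded weights, apply Lemma 2 with $J=\lceil2T^{1/4}\rceil$ and $\alpha=1/J$. The weights are at most 3, and the regret is at least $cT^{-1/4}$.

For short rewards, use Steps 1–3 with
$$
M=J=\lceil T^{1/3}\rceil,\qquad D_m=\lfloor T/(2J)\rfloor+1,\qquad \alpha^2=1/(2J).
$$
A reward has at most $k+3$ binary digits, and $\mathbb Ek=M/J=1$.

With probability at least $3/4$, we have $|N-T/2|\le\sqrt T$. Given such an $N$, each component receives a $\mathrm{Binomial}(N,1/J)$ number of equations. This count has standard deviation of order $T^{1/3}$, and its mean is within $O(T^{1/6})$ of $D_m-1$. By the binomial local limit theorem, it equals $D_m-1$ with probability at least $cT^{-1/3}$.

In that case the equations are linearly independent with probability at least $\prod_{i\ge2}(1-2^{-i})\ge1/2$. Independence across components gives $\mathbb P(\mathcal B)\ge c$. Finally $z^U\ge(1-1/J)^J\ge1/4$, so (3) is at least $cT^{-1/6}$. ∎

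## Appendix C: Proof of Theorem 3

The actions are $0$, $1$ and $*$. The covariate and the secret $s$ are uniform on $\mathbb F_2^{d+1}$, where $d$ is chosen below. Action $*$ always yields $0$. An action $a\in\{0,1\}$ yields $0$ with probability $1/2$. Otherwise it yields $1$ if $a=s\cdot x$, and $1/2$ if not.

Let $N_t$ count the nonzero rewards up to period $t$, and put $E_t=N_t-t/4$. The behavior policy gives each of the actions $0$ and $1$ probability $3/8$ if $E_t\le0$, and $1/8$ otherwise. The process $(N_t)$ is independent of the covariates and the secret, and its law does not depend on $d$.

When $|E_t|\ge1$, the increment of $|E_t|$ has conditional mean $-1/8$ and absolute value at most $1$. Let $V_t=\mathbb Ee^{|E_t|/16}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
V_{t+1}\le(1-1/256)V_t+2,
$$
so $V_T\le512$. By Markov's inequality, $|E_T|\le111$ with probability at least $1/2$. Hence some $d\ge0$ has $\mathbb P(N_T=d)\ge1/446$.

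Given $N_T=d$, the $d$ observed equations are linearly independent with probability at least $1/2$. Exactly two secrets then remain. They are equally likely, because the behavior probabilities depend only on the observed history.

The learner takes the first consistent secret $\hat s$ and plays $\hat s\cdot x$. Its value is $1/2$ if $\hat s=s$, and $3/8$ otherwise. On the event above, every estimator therefore has posterior mean absolute error at least $1/16$. Its Bayes error is at least $1/(16\cdot2\cdot446)$. ∎
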